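# A Short Proof of the Stratified Sampling Bound for a Convex Model with Disruptions

Claude

*Autonomous unpublished manuscript*

We consider a convex multiperiod program in which a disruption strikes at a random time and constrains that period's decision. Rengarajan, Dimitrov and Morton enforce $N_t$ independently sampled constraints in period $t$ and bound the expected probability of violation by $\sum_t p_t n_t/(N_t+1)$. Here $p_t$ is the probability that period $t$ is disrupted and $n_t$ is the dimension of its decision. The sampled programs are assumed feasible and solvable with probability one, with ties broken by the two-norm. We prove this bound at full strength from the symmetry of the sample, one linear dependence and one averaging inequality. The proof shortens a known argument based on Radon's theorem. It needs no support constraints, no optimum of an enlarged program, no value function and no quoted theorem of convex geometry.

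*Key words:* stochastic programming: probabilistic constraints; constraint sampling; stratification

---

## 1. Introduction

A convenient way to control the risk of a plan is to require that it withstand a finite sample of adverse events. The planner must then ask how often the plan will fail against a new event. For convex programs, this probability can be bounded without knowing the distribution of the events. Rengarajan et al. (2013) show that when a disruption affects a single time period, the bound can be computed one period at a time, even though the periods are coupled.

> **Example 1.** A utility commits a reserve $x_t$ for each of $T$ days, subject to a joint budget. An outage of random size occurs on exactly one day, which is day $t$ with probability $p_t$. The utility independently simulates $N_t$ outage sizes for day $t$ and buys the cheapest plan that covers them all. Suppose the cost and budget functions are convex, and that a unique cheapest plan exists for every finite sample. The bound says that the reserve falls short with probability at most $\sum_t p_t/(N_t+1)$.

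This bound is the main result of Rengarajan et al., their Theorem 2. Our purpose is to simplify its proof, and we begin with the existing arguments.

### 1.1. Related Work

Calafiore and Campi (2005) bound the expected probability of violation by $n/(M+1)$ for a convex program with $n$ variables and $M$ sampled constraints. They enlarge the program by one observation and count its *support constraints*, those whose removal changes the solution. There are at most $n$ of these, a fact that can be derived from Helly's theorem; see Levin (1969) and Calafiore and Campi (2006). Symmetry then converts the count into a probability, as in the sampling lemma of Gärtner and Welzl (2001). Calafiore (2026) gives a recent general treatment of the symmetry step, taking a bound on the count as an input.

Rengarajan et al. (2013) prove a support-constraint lemma from Helly's theorem. To replace $n$ by $n_t$, they minimize out the decisions of all other periods and apply the lemma to the resulting convex value function.

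The simplest earlier argument we know, and the closest to ours, is that of Schildbach et al. (2013, Proposition 3.4 and Lemma 3.8). It is stated for a linear cost on a compact set. They bound the number of support constraints in each family by applying the theorem of Radon (1921) to projected solutions. Zhang et al. (2015, Proposition 1) give a concise argument of the same kind.

Two devices in our proof come from this literature. One is the leave-one-out symmetry. The other is Radon's splitting of a linear dependence by sign, which we use to construct a feasible point as Schildbach et al. and Zhang et al. do.

### 1.2. Main Contributions

The proofs above compare each leave-one-out solution with the optimum of the enlarged program. We observe that this optimum is unnecessary, because the leave-one-out solutions can be compared with their own weighted average.

1. We give a self-contained, three-paragraph proof of the stratified bound under the convexity, independence and solvability hypotheses of Rengarajan et al. A single inequality handles both the convex cost and the tie-breaking rule.

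2. We isolate the feasibility that the proof needs beyond that of the sampled program itself. It concerns only periods with $N_t=n_t$, follows from the original hypotheses, and cannot be dropped.

3. Under the corresponding hypotheses, the same proof covers multiple disruptions. This includes Theorem 8 of Rengarajan et al., whose proof they omit.

Section 2 sets out the model. Section 3 states the bound and compares the proofs, Section 4 treats multiple disruptions, and Section 5 concludes. Complete proofs appear in the supplement after the references.

## 2. The Single-Disruption Model

### 2.1. Formulation and Assumptions

A plan is a vector $x=(x_1,\ldots,x_T)$, where $x_t$ belongs to a closed convex set $D_t\subseteq\mathbb{R}^{n_t}$. Given convex functions $h_t$ and $g_t$ on $D_t$, define the cost and the set of admissible plans by

$$
h(x)=\sum_{t=1}^T h_t(x_t),\qquad
X=\Big\{x\in \prod_{t=1}^T D_t \;\Big|\; \sum_{t=1}^T g_t(x_t)\le b\Big\}.
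$$

If $g_t$ is vector valued, convexity and inequalities are read componentwise. We use only that $h$ and $X$ are convex.

The disruption is $\tilde\xi=(\tilde I,\tilde\delta)$. The random unit vector $\tilde I\in\{0,1\}^T$ marks its time, and $p_t=\mathbb{P}(\tilde I_t=1)$. Its magnitude in period $t$ is $\tilde\delta_t$, whose distribution is always taken conditional on $\tilde I_t=1$. A plan fails when $f(x,\tilde\xi)>0$.

**Assumption 1.** We have $f(x,\tilde\xi)=\sum_{t=1}^T\tilde I_t f_t(x_t,\tilde\delta_t)$, with each $f_t(\cdot,\delta_t)$ convex on $D_t$.

Conditioning on the time of disruption gives, for each fixed $x$,

$$
\mathbb{P}\big(f(x,\tilde\xi)>0\big)=\sum_{t=1}^T p_t\,\mathbb{P}\big(f_t(x_t,\tilde\delta_t)>0\big). \tag{1}
$$

### 2.2. The Sampled Convex Program

Fix non-negative integers $\mathbf N=(N_1,\ldots,N_T)$. For each $t$, draw $\tilde\delta_t^1,\ldots,\tilde\delta_t^{N_t}$ from the distribution of $\tilde\delta_t$, with all draws mutually independent. These define

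$$
\begin{aligned}
\mathcal{RP}^{\mathbf N}:\qquad \min_{x\in X}\quad & h(x)\\
\text{s.t.}\quad & f_t(x_t,\tilde\delta_t^j)\le 0,\quad t=1,\ldots,T,\ j=1,\ldots,N_t.
\end{aligned}
$$

By *the solution* of this program we mean its optimal solution of least two-norm, denoted $\tilde x^{\mathbf N}$. There is at most one, since the optimal set is convex and $\|\cdot\|_2^2$ is strictly convex. This convention includes the case of a unique optimum. As in the original statement, solutions and violation events are understood to be measurable.

**Assumption 2.**

(a) The solution $\tilde x^{\mathbf N}$ exists with probability one (w.p.1).

(b) If $p_t>0$ and $N_t=n_t$, then $n_t+1$ independently sampled period-$t$ constraints have a common solution in $D_t$, w.p.1.

This adds nothing to the hypotheses of Rengarajan et al. Part (a) is assumed in their theorem. For part (b), their Section 2.2 assumes that the program built from $M$ unstratified observations is feasible w.p.1, for arbitrary $M$. Take $M=n_t+1$ and condition on all observations falling in period $t$, an event of probability $p_t^{\,n_t+1}>0$.

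## 3. Stratified Sampling

### 3.1. The Bound

**Theorem 1. (Rengarajan, Dimitrov and Morton)** *Let $\mathbf N$ be any vector of non-negative integers, and let $\mathcal{RP}^{\mathbf N}$ be formed from independent observations as in Section 2.2. Under Assumptions 1 and 2,*

$$
\mathbb{E}\Big[\mathbb{P}\big(f(\tilde x^{\mathbf N},\tilde\xi)>0\big)\Big]\le\sum_{t=1}^T p_t\,\frac{n_t}{N_t+1}, \tag{2}
$$

*where the expectation is over the sample and the probability is over an independent disruption.*

To prove this, we take $N_t+1$ observations in period $t$ and withhold each in turn. Among any $n_t+1$ of the resulting solutions, a linear dependence produces a weighted average that satisfies every constraint. Optimality forces the solutions in that average to equal it, so they satisfy their withheld constraints. Hence at most $n_t$ withheld constraints are violated.

**Remark.** Assumption 2(b) cannot be removed. Let $T=N_1=1$, $X=D_1=[0,1]$, $h=0$ and $f_1(x,\delta)=|x-\delta|$, with $\tilde\delta_1$ uniform on $[0,1]$. The solution is the sampled point. It violates a new constraint w.p.1, while the right-hand side of (2) is $1/2$.

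### 3.2. Comparing Proof Strategies

Table 1 lists what each proof uses in addition to the symmetry of the sample.

*Table 1: Ingredients of the three proofs.*

| Ingredient | Rengarajan et al. | Schildbach et al. | This paper |
|---|---|---|---|
| Optimum of the enlarged program | Yes | Yes | No |
| Passage from violations to support constraints | Yes | Yes | No |
| Value function and its convexity | Yes | No | No |
| Source of the dimension bound | Helly's theorem | Radon's theorem | One linear dependence, split by sign |

The change in the last row, relative to Schildbach et al., is small, since splitting by sign is how Radon's theorem is proved. The saving over their argument lies in the first two rows. We count violations directly, and every program we solve has the same distribution as $\mathcal{RP}^{\mathbf N}$.

Avoiding the value function also avoids a difficulty with ties. With zero cost and the single constraint $x_1+x_2\ge2$, the two-norm rule selects $(1,1)$. After $x_2$ is minimized out, the same rule selects $x_1=0$. A proof by partial minimization must therefore carry the original tie-breaking rule through the reduction. Our proof compares whole plans and needs no such step.

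## 4. Multiple Disruptions

Now suppose that a random set of periods is disrupted, equal to $S\subseteq\{1,\ldots,T\}$ with probability $p_S$. Write $x_S=(x_t)_{t\in S}$, $D_S=\prod_{t\in S}D_t$ and $n_S=\sum_{t\in S}n_t$. Let $\tilde\delta_S$ have the joint distribution of the magnitudes given $S$. Its components may be dependent.

**Theorem 2.** *Suppose that, when the disrupted set is $S$, we have $f(x,\tilde\xi)=f_S(x_S,\tilde\delta_S)$ with $f_S(\cdot,\delta_S)$ convex on $D_S$. Form $\mathcal{RP}^{\mathbf N}$ by enforcing $f_S(x_S,\tilde\delta_S^j)\le0$ at $N_S$ observations of $\tilde\delta_S$ for each $S$, all mutually independent. If Assumption 2 holds with $S$ in place of $t$, then*

$$
\mathbb{E}\Big[\mathbb{P}\big(f(\tilde x^{\mathbf N},\tilde\xi)>0\big)\Big]\le\sum_{S} p_S\,\frac{n_S}{N_S+1}.
$$

Taking pairs $S=\{t,s\}$ and $f_S=\max\{f_t,f_s\}$ gives Theorem 8 of Rengarajan et al. Taking the single set $S=\{1,\ldots,T\}$ gives the bound of Calafiore and Campi (2005) under the two-norm rule.

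## 5. Conclusion

For convex sampled programs that are feasible and solvable w.p.1, the stratified bound follows from comparing leave-one-out solutions with one another. The dimension of a period enters once, through the fact that $n_t+1$ vectors in $\mathbb{R}^{n_t}$ are linearly dependent. The coupling between periods needs no separate treatment, because averaging preserves every convex constraint that the solutions share.

## References

Calafiore, G. C. 2026. Bridging conformal prediction and scenario optimization: Discarded constraints and modular risk allocation. arXiv:2603.19396.

Calafiore, G., M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Math. Programming* **102** 25–46.

Calafiore, G., M. C. Campi. 2006. The scenario approach to robust control design. *IEEE Trans. on Automatic Control* **51** 742–753.

Gärtner, B., E. Welzl. 2001. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25** 569–590.

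Levin, V. L. 1969. Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. *Math. USSR-Sbornik* **8** 235–247.

Radon, J. 1921. Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Math. Ann.* **83** 113–115.

Rengarajan, T., N. B. Dimitrov, D. P. Morton. 2013. Convex approximations of a probabilistic bicriteria model with disruptions. *INFORMS J. on Computing* **25** 147–160.

Schildbach, G., L. Fagiano, M. Morari. 2013. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. on Optim.* **23** 2479–2501. Numbering follows arXiv:1205.2190.

Zhang, X., S. Grammatico, G. Schildbach, P. Goulart, J. Lygeros. 2015. On the sample size of random convex programs with structured dependence on the uncertainty. *Automatica* **60** 182–188. Numbering follows arXiv:1502.00803.

---

## Supplement

### Proof of Theorem 1

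*Proof.* Fix $t$ with $p_t>0$, and draw one more independent observation $\tilde\delta_t^{N_t+1}$. For $j=1,\ldots,N_t+1$, define the convex set

$$
C_j=\{u\in D_t\mid f_t(u,\tilde\delta_t^j)\le0\}.
$$

Let *program $j$* be $\mathcal{RP}^{\mathbf N}$ with its sampled period-$t$ constraints replaced by $x_t\in C_i$ for all $i\ne j$. Its solution $x^j$ exists w.p.1 by Assumption 2(a). By symmetry, each of the $N_t+1$ events $\{x_t^j\notin C_j\}$ has probability $\mathbb{E}\big[\mathbb{P}(f_t(\tilde x_t^{\mathbf N},\tilde\delta_t)>0)\big]$. By (1), it suffices to show that w.p.1 at most $n_t$ of these events occur. So let $J$ be any set of $n_t+1$ indices; if there is no such set, we are done. We find $j\in J$ with $x_t^j\in C_j$.

Choose $z\in\bigcap_{j\in J}C_j$: take $z=x_t^k$ if some index $k$ lies outside $J$, and use Assumption 2(b) otherwise. The $n_t+1$ vectors $x_t^j-z$, $j\in J$, are linearly dependent. Sorting the terms of a dependence by sign gives

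$$
\sum_{j\in A}\lambda_j(x_t^j-z)=\sum_{j\in B}\lambda_j(x_t^j-z), \tag{3}
$$

where $A,B\subseteq J$ are disjoint and not both empty, and all $\lambda_j>0$. After exchanging sides if necessary and scaling, we have $\sum_{j\in B}\lambda_j\le\sum_{j\in A}\lambda_j=1$. Put $y=\sum_{j\in A}\lambda_jx^j$. By convexity, $y$ lies in $X$, satisfies all other sampled constraints that the programs share, and has $y_t\in C_i$ for $i\notin A$. It also has $y_t\in C_i$ for $i\in A$, because (3) expresses $y_t$ as a convex combination of $z$ and the points $x_t^j$, $j\in B$, all of which lie in $C_i$.

Thus $y$ is feasible for every program $j$. Optimality of $x^j$ and convexity of $h$ give

$$
h(x^j)\le h(y)\le\sum_{i\in A}\lambda_i h(x^i),\qquad j\in A. \tag{4}
$$

Averaging over $j$ with the positive weights $\lambda_j$ shows that equality holds throughout, so $y$ is optimal for each program $j\in A$. The tie-breaking rule now gives (4) with $\|\cdot\|_2$ in place of $h$, and equality follows in the same way. Since the optimal solution of least norm is unique, $x^j=y$. Hence $x_t^j=y_t\in C_j$ for every $j$ in the nonempty set $A$. $\square$

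### Proof of Theorem 2

*Proof.* Conditioning on the disrupted set gives (1) with $S$ in place of $t$. Make the same substitution in the preceding proof. The constraints of the other strata enter that proof only as convex constraints shared by all the programs $j$, so it does not matter that different sets $S$ may overlap. $\square$
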